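# Sharp Coverage Thresholds for Input-Constrained Funnels Learned from State Trajectory Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A performance funnel learned from quantiles of state trajectories encloses most demonstrations at each instant, yet it may enclose none of them throughout. We ask whether such a funnel can be followed at all with inputs comparable to those of the demonstrators. We consider control-affine plants with $n\ge2$ states, $n$ inputs and a nonsingular input matrix, and demonstrations that respect the input limits. We seek input bounds that depend only on $n$, the size of the drift and the relative variation of the input matrix. In particular, they may not depend on its conditioning, the horizon or the sampling grid. For demonstrations with a common initial state, such a bound exists exactly when the per-coordinate coverage exceeds $1-2^{1-n}$. For nonincreasing funnels, the threshold falls to $1-1/n$. For arbitrary initial states, suppose that at most $b$ demonstrations violate each coordinate bound at each instant. Then such an input bound suffices to keep all but $(2^n-1)b$ of the demonstrated initial states in the funnel widened by a factor $n$. For nonincreasing funnels, the count is $n(n+1)b/2$. Both counts are optimal, whatever constant widening and input bound are allowed.

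## I. Introduction

Prescribed performance control [1] and funnel control [2] express transient and steady-state requirements as a time-varying box around the origin. When the actuators are limited, the box must be compatible with the plant. Standard sufficient conditions compare its rate of change with bounds on the dynamics [3], [4]. A recent alternative is to learn the box from demonstrations. Das et al. [5] use Gaussian processes for this purpose. Trakas, Mirzaeedodangeh and Lindemann [6] place each boundary between empirical quantiles of the observed states, on the premise that the data carry information about what the actuators can do. They certify the result by a model-based authority condition or by dense sampling near the boundary.

It is not evident that quantiles retain this information. The discarded demonstrations change from one instant to the next, so the funnel may impose a combination of requirements that no demonstrator met. With $N$ demonstrations, $N_t$ sampling times and $b$ outliers per coordinate and time, a union bound produces a compliant demonstration only if $N>nN_tb$. The example of [6] has $nN_t=562$ and $N=30$. The same loss with the horizon separates stagewise from mission-wide chance constraints [7].

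The closest mathematical result is the finiteness principle of Fefferman and Shvartsman [8]. It states that a family of compact convex sets in $\mathbb R^n$, indexed by a metric space, has a $\gamma(n)$-Lipschitz selection if every $2^n$ of the sets have a 1-Lipschitz selection. The number $2^n$ is optimal for general convex sets, and explicit constants are known in the plane [9]. For our problem, this principle would give Theorem 2(i) with $2^n-1$ in place of $K_n$ and an unspecified constant. It does not determine the threshold for boxes, distinguish nonincreasing funnels, or count the initial states that are lost.

In this work, we determine how much coverage makes a learned funnel feasible uniformly over plants. To our knowledge, this question has not been posed before. The main contributions are:

- The worst-case authority needed from all states of the quantile box. For driftless plants with a constant input matrix, it equals the Skeel condition number of that matrix, even at full coverage (Theorem 1).
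- Certificates independent of that condition number, in which $nN_t$ is replaced by $2^{n-1}$ for centrally located initial states and by $2^n-1$ for counting lost demonstrations. For nonincreasing funnels, these numbers become $n$ and $n(n+1)/2$ (Theorems 2 and 3).
- Driftless linear examples proving that all four numbers are optimal (Theorem 4).

The positive results establish the existence of a bounded input, without fixing a feedback structure. The negative results apply to every controller.

### A. Notation

The vectors $e_1,\dots,e_n$ are the standard basis, and $\mathbf 1$ is their sum. Absolute values and inequalities between arrays are entrywise. The symbol $\|\cdot\|_\infty$ denotes the maximum norm and the matrix norm it induces.

## II. Problem Formulation and Preliminaries

### A. System model and demonstration data

Let $n\ge2$ and consider
$$\dot x=f(x)+G(x)u,\qquad x,u\in\mathbb R^n, \tag{1}$$
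with $f$ and $G$ locally Lipschitz. Inputs are scaled so that the actuator limits read $\|u\|_\infty\le1$. The demonstrations $x^{(1)},\dots,x^{(N)}$ solve (1) on $[0,T]$ with unrecorded measurable inputs that respect these limits. Repetitions are allowed.

A *funnel* is a continuous map $\rho:[0,T]\to(0,\infty)^n$, with closed boxes $\mathcal X(t,\rho)=\{x:|x|\le\rho(t)\}$. It is *nonincreasing* if every $\rho_i$ is. Let $\mathcal T$ be either a finite grid containing $0$ and $T$, or the whole interval $[0,T]$.

### B. Preliminaries on coverage and depth

A *checkpoint* is a pair $(t,i)\in\mathcal T\times\{1,\dots,n\}$. A path *passes* it if $|x_i(t)|\le\rho_i(t)$. The funnel has *defect at most* $b$, where $0\le b<N$, if each checkpoint is failed by at most $b$ demonstrations. Equivalently, $\rho\ge Q$ on $\mathcal T$, where $Q_i(t)$ is the $(b+1)$-th largest of the numbers $|x_i^{(j)}(t)|$. The funnel has *coverage at least* $\gamma$ if each checkpoint is passed by at least $\gamma N$ demonstrations. This is the partial trajectory coverage of [6].

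The *depth* $D(x_0)$ is the least number of demonstrations whose removal leaves $x_0$ outside the convex hull of the remaining initial states. It is Tukey's halfspace depth. If $d$ demonstrations start at $x_0$, then $D(x_0)\ge d$.

### C. Working assumption

**Assumption 1.** A convex set $\mathcal X_c$ contains the demonstrations and the boxes $\mathcal X(t,n\rho)$, $t\in\mathcal T$. On $\mathcal X_c$, the matrix $G(x)$ is nonsingular and
$$\|G_0^{-1}G(x)\|_\infty\le\sigma,\qquad \|G(x)^{-1}G_0\|_\infty\le\sigma,\qquad \|G(x)^{-1}f(x)\|_\infty\le\phi$$
for a constant nonsingular matrix $G_0$ and constants $\sigma\ge1$, $\phi\ge0$.

Such constants exist on any compact convex set where $G$ is nonsingular. For $\dot x=G_0u$, we can take $\sigma=1$ and $\phi=0$, however ill-conditioned $G_0$ is. Define
$$\|v\|:=\frac{\|G_0^{-1}v\|_\infty}{\sigma(1+\phi)},\qquad \Gamma(\lambda):=\sigma^2(1+\phi)\lambda+\phi,$$
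and let $\|\cdot\|_*$ be the dual norm. The *speed* of a path is its Lipschitz constant in $\|\cdot\|$. Every demonstration has speed at most $1$. Conversely, a path in $\mathcal X_c$ of speed at most $\lambda$ solves (1) with $u=G(x)^{-1}(\dot x-f(x))$, and $\|u\|_\infty\le\Gamma(\lambda)$.

### D. Control objective

The *required authority* $\kappa(x_0,\rho)$ is the infimum of $\operatorname{ess\,sup}_t\|u(t)\|_\infty$ over the inputs whose solution from $x_0$ passes every checkpoint. We seek *uniform* bounds on $\kappa$, meaning bounds that depend only on $n$, $\sigma$ and $\phi$.

**Remark 1.** To prove $\kappa(x_0,\rho)\le\Gamma(\lambda)$, it suffices to find a path from $x_0$, of speed at most $\lambda$, that passes all checkpoints. On a finite grid, its piecewise linear interpolant has the same properties and lies in $\mathcal X_c$. For $\mathcal T=[0,T]$, it suffices to find such a path for every finite grid. One then applies the Arzelà–Ascoli theorem along nested grids with dense union and uses the continuity of $\rho$. The same holds for $n\rho$.

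## III. Reduction to Few Checkpoints

In this section, $\mathcal T$ is finite. Table I lists the constants for the two funnel classes.

**Table I. Constants for the two funnel classes.**

| Funnel class | $\ell_r$ | $K_n=\ell_{n-1}$ | $L_n=\sum_{r=0}^{n-1}\ell_r$ | $C_n$ |
|---|---|---|---|---|
| arbitrary | $2^r$ | $2^{n-1}$ | $2^n-1$ | $(n+1)^{2^n}$ |
| nonincreasing | $r+1$ | $n$ | $n(n+1)/2$ | $2^{n^2+2}$ |

### A. Look-ahead averaging

In a nonincreasing funnel, a point that is acceptable later is also acceptable now. We exploit this by averaging on a logarithmic time scale, a continuous form of the randomized doubling used in [10].

**Lemma 1.** Let $\rho$ be nonincreasing and $V,\theta\ge0$. Suppose that points $y(t)\in\mathcal X(t,\rho)$, $t\in\mathcal T$, satisfy
$$\|y(t')-y(t)\|\le V(t'-t+2\theta t)\quad\text{for }t\le t'. \tag{2}$$
Then, for every $q>1$, some path from $y(0)$ passes all checkpoints with speed at most $V(q-1+2\theta)/\ln q$.

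*Proof.* Extend $y$ to $[0,T]$ by linear interpolation. The grid cuts the region $0\le t\le t'\le T$ into rectangles and triangles. On each of them, the left side of (2) is convex, the right side is affine, and (2) holds at the vertices. Hence (2) holds on the whole region. It remains true when we set $y(t)=y(T)$ for $t>T$. Define
$$x(t):=\frac1{\ln q}\int_1^q y(st)\,\frac{ds}{s}. \tag{3}$$
Then $x$ is continuous and $x(0)=y(0)$. For $t\in\mathcal T$ and $s\ge1$, we have $y(st)\in\mathcal X(t,\rho)$, because the boxes are convex and nested. Thus $x(t)\in\mathcal X(t,\rho)$. For $t>0$, a change of variable gives
$$\dot x(t)=\frac{y(qt)-y(t)}{t\ln q},$$
and (2) yields the speed bound. ∎

In particular, if $\|y(t)-y(0)\|\le Vt$ on $\mathcal T$, then (2) holds with $\theta=1$. The choice $q=3.6$ then gives a speed of at most $3.6V$.

### B. Linear tests on the initial state

A *test* is a pair $(c,S)$, with $c\in\mathbb R^n$ and $S$ a set of checkpoints, such that every path of speed at most $1$ that passes $S$ satisfies $|c^\top x(0)|\le1$.

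We use two published facts.

- *Ball's plank theorem* [11]. Given at most $m$ nonzero vectors $a$, there is a vector $v$ with $\|v\|\le1$ and $|a^\top v|\ge\|a\|_*/m$ for all of them. After rescaling each $a$, we therefore have
$$a^\top v=1,\qquad \|a\|_*\le m. \tag{4}$$
- *Elementary vectors* [12]. A nonzero vector of a subspace $W\subseteq\mathbb R^n$ is elementary if its support is minimal. Elementary vectors with the same support are proportional. If $W$ has codimension $r$, their supports have at most $r+1$ elements. Every vector of $W$ is a sum of elementary vectors with no cancellation in any coordinate.

**Lemma 2.** For a funnel in either class of Table I, there are subspaces $\mathbb R^n=W_0\supset\dots\supset W_{n-1}$, with $\dim W_r=n-r$, and finite families of tests $\mathcal C_0,\dots,\mathcal C_{n-1}$ with the following properties.

(a) If $(c,S)\in\mathcal C_r$, then $c\in W_r$ and $|S|\le\ell_r$. The vectors of $\mathcal C_0$ span $\mathbb R^n$.

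(b) If $|c^\top x_0|\le1$ for all these tests, then some path from $x_0$ passes all checkpoints with speed at most $C_n$.

*Proof.* **Arbitrary funnels.** We apply Fourier–Motzkin elimination along directions transversal to all current constraints. A *slab* $(t,a,w)$, with $a\ne0$ and $w>0$, is the requirement $|a^\top x(t)|\le w$. Each slab carries a set of checkpoints, called its label. Let $\Sigma_0$ consist of the slabs $(t,e_i,\rho_i(t))$, with labels $\{(t,i)\}$. Put $m_0=n$ and $m_{r+1}=\binom{m_r}{2}$.

Suppose that $\Sigma_r$ is finite and nonempty, and that its normals $a$ lie on at most $m_r$ lines in $W_r$. Choose $v_r$ by Ball's theorem, and rescale the slabs so that (4) holds with $v=v_r$ and $m=m_r$. Set $W_{r+1}=W_r\cap v_r^\perp$. For each ordered pair $(t,a,w),(t',a',w')\in\Sigma_r$ with $a\ne a'$, put into $\Sigma_{r+1}$ the slab
$$\bigl(t,\ a-a',\ w+w'+m_r|t-t'|\bigr), \tag{5}$$
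labelled by the union of the two labels. The new normals lie on at most $m_{r+1}$ lines in $W_{r+1}$. If some $\Sigma_r$ is empty, take all later families empty and complete the chain of subspaces arbitrarily. In either case, $\Sigma_n$ is empty.

A path of speed at most $1$ that satisfies two slabs also satisfies (5). By induction, it satisfies every slab whose label it passes. Labels in $\Sigma_r$ have at most $2^r$ elements. Each $(t,a,w)\in\Sigma_r$ therefore gives a test with $c=a/(w+m_rt)$ and $S$ its label. These tests form $\mathcal C_r$, and (a) holds.

For (b), we construct paths $y_n,\dots,y_0$ from $x_0$ such that $y_r$ satisfies $\Sigma_r$. Start with $y_n\equiv x_0$. If $\Sigma_r$ is empty, set $y_r=y_{r+1}$. Otherwise, let $y=y_{r+1}$ have speed at most $\lambda$, and put $\mu=m_r(1+\lambda)$. For any two slabs of $\Sigma_r$,
$$|a^\top y(t)-a'^\top y(t')|\le|(a-a')^\top y(t)|+m_r\lambda|t-t'|\le w+w'+\mu|t-t'|. \tag{6}$$
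The last step uses (5) if $a\ne a'$, and is immediate otherwise. The tests give
$$|a^\top y(t)|\le|a^\top x_0|+m_r\lambda t\le w+\mu t. \tag{7}$$
Define the $\mu$-Lipschitz function
$$\zeta(s):=\max\Bigl\{-\mu s,\ \max_{(t,a,w)\in\Sigma_r}\bigl(-a^\top y(t)-w-\mu|s-t|\bigr)\Bigr\}.$$
By (7), $\zeta(0)=0$. For each $(t',a',w')\in\Sigma_r$, the definition gives $\zeta(t')\ge-a'^\top y(t')-w'$. Inequalities (6) and (7) give $\zeta(t')\le-a'^\top y(t')+w'$. Since $a'^\top v_r=1$, the path $y_r=y+\zeta v_r$ starts at $x_0$ and satisfies $\Sigma_r$.

Its speed is at most $\lambda+\mu=(1+m_r)(1+\lambda)-1$. Hence $y_0$ has speed at most $\prod_{r<n}(1+m_r)-1$. This is less than $C_n$, because $1+m_r\le(n+1)^{2^r}$.

**Nonincreasing funnels.** Put $m=2^n-1$ and $h_t(a)=\sum_i\rho_i(t)|a_i|$. The elementary vectors of $W_r$ lie on at most $m$ lines. Choose $v_r$ by Ball's theorem, and let $\mathcal E_r$ contain one representative of each line, scaled as in (4). Set $W_{r+1}=W_r\cap v_r^\perp$. For $t\in\mathcal T$ and $a\in\mathcal E_r$, the pair
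$$c=\frac{a}{h_t(a)+mt},\qquad S=\{(t,i):a_i\neq0\}$$
is a test with $|S|\le r+1$. These tests form $\mathcal C_r$, and (a) holds.

For (b), fix $t\in\mathcal T$ and define
$$Y_r:=\{y:|a^\top y|\le h_t(a)\ \text{for all }a\in W_r\}.$$
Then $Y_n=\mathbb R^n$ and $Y_0=\mathcal X(t,\rho)$. By the decomposition without cancellation, membership in $Y_r$ need only be checked on $\mathcal E_r$.

Suppose that $y\in Y_{r+1}$ and $\|y-x_0\|\le\lambda t$, and put $\mu=m(1+\lambda)$. For $a\in\mathcal E_r$, consider the intervals $\{\zeta:|a^\top y+\zeta|\le h_t(a)\}$. They meet pairwise, since $a-a'\in W_{r+1}$ gives
$$|(a-a')^\top y|\le h_t(a-a')\le h_t(a)+h_t(a').$$
Each also meets $[-\mu t,\mu t]$, since the tests give $|a^\top y|\le h_t(a)+\mu t$. Finitely many pairwise intersecting intervals have a common point. Hence $y+\zeta v_r\in Y_r$ for some $|\zeta|\le\mu t$. This point is within $(2^n(1+\lambda)-1)t$ of $x_0$.

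Starting from $x_0\in Y_n$, we reach $y(t)\in\mathcal X(t,\rho)$ with $\|y(t)-x_0\|\le2^{n^2}t$. In particular, $y(0)=x_0$. Lemma 1 now gives a path of speed at most $3.6\cdot2^{n^2}<C_n$. ∎

## IV. Theoretical Guarantees

We first treat all initial states of the quantile box, for which no uniform bound exists. We then turn to the initial states supported by the data.

### A. Baseline certificate

Let $\chi:=\bigl\||G_0^{-1}|\,|G_0|\bigr\|_\infty$ be the Skeel condition number [13].

**Theorem 1.** Under Assumption 1, if $\rho$ has defect at most $b$ and $|x_0|\le Q(0)$, then $\kappa(x_0,\rho)\le\Gamma(\chi)$. For every plant $\dot x=G_0u$, equality holds for some demonstrations, funnel and initial state with $b=0$.

*Proof.* Put $g=|G_0|\mathbf 1$. The functions $|x_i^{(j)}|$ are Lipschitz with constant $\sigma(1+\phi)g_i$, and so is their order statistic $Q_i$. Write $x_{0,i}=\xi_iQ_i(0)$ with $|\xi_i|\le1$. The path $x_i(t)=\xi_iQ_i(t)$ passes all checkpoints. Its speed is at most $\bigl\||G_0^{-1}|g\bigr\|_\infty=\chi$.

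For equality, let $T<1$, and let $s_i\in\{\pm1\}^n$ match the signs of row $i$ of $G_0$. The $n$ demonstrations $(1-t)G_0s_i$ respect the limits and have $Q(t)=(1-t)g$. Take $\rho=Q$. The maximum of $\|G_0^{-1}x\|_\infty$ over $\mathcal X(t,\rho)$ is $(1-t)\chi$. From a maximizer at $t=0$, this norm must decrease by $T\chi$ in time $T$. Hence $\kappa\ge\chi$. ∎

**Remark 2.** For diagonal $G_0$, as in the example of [6], we have $\chi=1$. For coupled actuators, $\chi$ can be arbitrarily large. Even full coverage then gives no uniform bound from every corner of the box.

### B. Uniform data-driven certificate

**Theorem 2.** Let Assumption 1 hold, and let $\rho$ have defect at most $b$. Take $K_n$, $L_n$ and $C_n$ from the row of Table I for the class of $\rho$.

(i) If $D(x_0)>K_nb$, then $\kappa(x_0,\rho)\le\Gamma(C_n)$.

(ii) For all but at most $L_nb$ indices $j$,
$$\kappa\bigl(x^{(j)}(0),\,n\rho\bigr)\le\Gamma(nC_n).$$

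*Proof.* Suppose first that $\mathcal T$ is finite, and take the tests of Lemma 2.

(i) Let $(c,S)$ be one of them. At most $K_nb$ demonstrations fail a checkpoint of $S$. All the others satisfy $|c^\top x^{(j)}(0)|\le1$. Since $D(x_0)>K_nb$, the point $x_0$ lies in the convex hull of their initial states. Thus $|c^\top x_0|\le1$, and Lemma 2(b) applies.

(ii) Choose tests $(c_k,S_k)\in\mathcal C_{r_k}$, $k=1,\dots,n$, that maximize $|\det(c_1,\dots,c_n)|$. This is the usual construction of a barycentric spanner [14]. The maximum is positive by Lemma 2(a). Order the tests so that $r_1\le\dots\le r_n$.

The $n-k+1$ independent vectors $c_k,\dots,c_n$ lie in $W_{r_k}$. Hence $r_k\le k-1$, and
$$|S_1\cup\dots\cup S_n|\le\ell_0+\dots+\ell_{n-1}=L_n.$$
All but at most $L_nb$ demonstrations therefore start in the parallelotope
$$\mathcal P:=\{x:|c_k^\top x|\le1,\ k=1,\dots,n\}.$$
By maximality and Cramer's rule, every test vector is a combination of $c_1,\dots,c_n$ with coefficients in $[-1,1]$. If $x_0\in\mathcal P$, then $x_0/n$ satisfies all the tests. Multiplying the path of Lemma 2(b) by $n$ gives a path from $x_0$, of speed at most $nC_n$, that passes all checkpoints of $n\rho$.

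For $\mathcal T=[0,T]$, use Remark 1. In (ii), the set of indices that admit no such path can only grow along nested grids, and it never has more than $L_nb$ elements. ∎

The next statement recovers coverage, invariance and bounded inputs together, once the box is replaced by a convex subset of the widened box.

**Corollary 1.** Under the hypotheses of Theorem 2, there are convex sets $\mathcal V(t)\subseteq\mathcal X(t,n\rho)$, $t\in\mathcal T$, each containing all but at most $L_nb$ of the states $x^{(j)}(t)$. From every point of $\mathcal V(t)$, some input bounded by $\Gamma(nC_n)$ keeps the state in $\mathcal V(t')$ at all later $t'\in\mathcal T$.

*Proof.* Let $\mathcal V(t)$ consist of the starting points of paths on $[t,T]$, of speed at most $nC_n$, that pass the checkpoints of $n\rho$ in $[t,T]$. These paths form a convex set, and a tail of such a path is again such a path. The count follows from the proof of Theorem 2(ii), with $t$ as the initial time. ∎

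**Remark 3.** On a finite grid, the guarantee extends to unseen initial conditions. Intersections of $2n$ halfspaces have VC dimension $O(n^2\log n)$ [15]. Suppose that the initial states are independent and identically distributed. By uniform convergence, with confidence $1-\delta$, a fresh initial state lies in $\mathcal P$ with probability at least
$$1-\frac{L_nb}{N}-O\Biggl(\sqrt{\frac{n^2\log n+\log(1/\delta)}{N}}\Biggr).$$
The funnel may depend on the same data, and neither $T$ nor $N_t$ appears.

### C. Small constants for nonincreasing funnels

The constants $C_n$ are large, and we do not claim that they are optimal. For nonincreasing funnels, the constant in Theorem 2(i) can be replaced by an absolute one.

**Theorem 3.** Let Assumption 1 hold, and let $\rho$ be nonincreasing with defect at most $b$.

(i) If $D(x_0)>nb$, then $\kappa(x_0,\rho)\le\Gamma(3.6)$.

(ii) If all demonstrations start at $x_0$ and $N>nb$, then
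$$\kappa(x_0,\rho)\le\Gamma\bigl((1+\sqrt\theta)^2\bigr),\qquad \theta:=\frac{nb}{N-nb}.$$

*Proof.* By Remark 1, we may assume that $\mathcal T$ is finite. At each $t\in\mathcal T$, at most $nb$ demonstrations lie outside the box. Choose convex weights $\pi_j(t)$, supported on the others, with $\sum_j\pi_j(t)x^{(j)}(0)=x_0$. The point
$$y(t):=\sum_j\pi_j(t)x^{(j)}(t)$$
lies in $\mathcal X(t,\rho)$ and satisfies $\|y(t)-x_0\|\le t$. Lemma 1 gives (i).

For (ii), the case $b=0$ is immediate. Otherwise, take uniform weights on the demonstrations inside the box. Uniform distributions on sets $A$ and $B$ with $|A|\ge|B|$ have $\ell_1$ distance $2|A\setminus B|/|A|$. Hence $\sum_j|\pi_j(t')-\pi_j(t)|\le2\theta$. The identity
$$y(t')-y(t)=\sum_j\pi_j(t')\bigl(x^{(j)}(t')-x^{(j)}(t)\bigr)+\sum_j\bigl(\pi_j(t')-\pi_j(t)\bigr)\bigl(x^{(j)}(t)-x_0\bigr)$$
then gives (2) with $V=1$. Apply Lemma 1 with $q=1+2\sqrt\theta$. The inequality $\ln q\ge2(q-1)/(q+1)$ bounds the speed by $(1+\sqrt\theta)^2$. ∎

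**Remark 4.** The path (3) is computed here from the state data alone. For a plant $\dot x=G_0u$ with $n=2$, $N=30$ and $b=1$, part (ii) requires at most $1.61$ times the demonstrators' input limit.

## V. Sharpness of the Certificates

**Theorem 4.** Fix $n\ge2$, $b\ge1$, $\Lambda\ge1$ and either funnel class, and let $\mathcal T=[0,T]$. There are a plant $\dot x=G_0u$, a horizon $T$, a family of $L_nb$ demonstrations and a funnel in that class with defect at most $b$, such that
$$\kappa\bigl(x^{(j)}(0),\,\Lambda\rho\bigr)\ge\Lambda\qquad\text{for every }j.$$
Moreover, $K_nb$ of these demonstrations share one initial state. The same statements hold on a suitable finite grid.

*Proof.* It suffices to treat $b=1$ and then repeat each demonstration $b$ times. Choose $H>(2^n+1)\Lambda$, and put $M=4H$ and $T=M^n$. In both constructions, the plant is
$$\dot z_l=M^{1-l}u_l,\qquad l=1,\dots,n, \tag{8}$$
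and $x$ is an invertible linear function of $z$. For each $k=1,\dots,n$, we construct $\ell_{k-1}$ demonstrations that start at $z=He_k$. This gives the stated counts.

**Arbitrary funnels.** Let $x_i=z_1+\dots+z_i$. We use a binary hierarchy of time scales, in the spirit of the examples for the finiteness constant discussed in [8]. Here the constraints may involve only the $n$ coordinate functionals.

For a word $\omega\in\{0,1\}^n$, define the node
$$t_\omega:=\sum_l\omega_lM^{l-1}.$$
The *level* of $\omega$ is the index of its last $1$, and the zero word has level $0$. For a word of level $k\ge1$, let $i(\omega)$ be the least $l<k$ with $\omega_l=0$, or $k$ if there is none. Then
$$x_{i(\omega)}=\sum_{l=1}^k\omega_1\cdots\omega_{l-1}\,z_l. \tag{9}$$

Index the demonstrations by pairs $(k,\nu)$ with $\nu\in\{0,1\}^{k-1}$. Demonstration $(k,\nu)$ has $z=He_k$ at nodes of level below $k$, and $z=0$ at nodes of level above $k$. At a node $t_\omega$ of level $k$, it has $z_k=H$, $z_l=0$ for $l>k$, and
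$$z_l=-\nu_lR_{l+1}\quad(l<k),\qquad R_l:=H\prod_{p=l}^{k-1}(\omega_p-\nu_p).$$
It is linear between consecutive nodes and constant after the last one.

*The input limits hold.* The value $z_l(t_\omega)$ lies in $[-H,H]$ and depends only on $\omega_{l+1},\dots,\omega_n$. Two nodes whose words differ in one of these digits are at least $M^l/2$ apart, since $M\ge3$. Hence $|\dot z_l|\le4H/M^l=M^{1-l}$, as (8) requires.

*The defect is at most one.* Consider $x_{i(\omega)}(t_\omega)$ along demonstration $(k,\nu)$, for $\omega\ne0$. By (9), it vanishes if $\omega$ has level different from $k$. At level $k$, we have $R_k=z_k$ and $R_l=z_l+\omega_lR_{l+1}$. Thus (9) equals $R_1$, which vanishes unless $\nu_p=1-\omega_p$ for all $p<k$.

For each $\omega\ne0$, exactly one demonstration therefore has $x_{i(\omega)}(t_\omega)\ne0$. The funnel $\rho=Q+\mathbf 1$, with $Q$ formed for $b=1$, has defect at most one and satisfies $\rho_{i(\omega)}(t_\omega)=1$.

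*The funnel cannot be followed.* Suppose that a solution from $z=He_k$, with input bounded by $\Lambda$, passes all checkpoints of $\Lambda\rho$. Evaluate (9) at $t_\omega$, multiply by $\prod_{p<k}(2\omega_p-1)$, and sum over the $2^{k-1}$ words of level $k$. The left side has absolute value at most $2^{k-1}\Lambda$.

For $l<k$, the terms containing $z_l$ form $2^{k-1-l}$ pairs, obtained by flipping $\omega_l$. The two terms of a pair have opposite signs and are $M^{l-1}$ apart in time. By (8), each pair contributes at most $\Lambda$. The only remaining term is $z_k(t^*)$, where $t^*=1+M+\dots+M^{k-1}$. Consequently,
$$|z_k(t^*)|\le2^{k-1}\Lambda+(2^{k-1}-1)\Lambda=(2^k-1)\Lambda.$$
Since $t^*\le2M^{k-1}$, equation (8) also gives $z_k(t^*)\ge H-2\Lambda$. This contradicts the choice of $H$.

**Nonincreasing funnels.** Now let $z_l=x_1+\dots+x_l$, and put $\tau_k=M^{k-1}$. Let $\rho_k$ be smooth and nonincreasing, equal to $H$ on $[0,3\tau_k/4]$ and to $1$ on $[\tau_k,T]$. For $1\le i\le k\le n$, define demonstration $(k,i)$ by
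$$z=\begin{cases}He_k&\text{on }[0,\tau_k/2],\\ H(e_i+\dots+e_k)&\text{on }[3\tau_k/4,\tau_k],\\ 0&\text{on }[\tau_{k+1}/2,T],\end{cases}$$
with linear transitions.

The first transition moves only components $z_l$ with $l<k$, at rate at most $M^{2-k}$. The second lasts at least $\tau_{k+1}/4$. It moves only components with $l\le k$, at rate at most $M^{1-k}$. Both respect the input limits.

In the coordinates $x$, the three constant values are $H(e_k-e_{k+1})$, $H(e_i-e_{k+1})$ and $0$, with the convention $e_{n+1}=0$. The component $x_{k+1}$ reaches zero before $\rho_{k+1}$ starts to fall. If $i<k$, then $x_k$ reaches zero by the time $\rho_k$ starts to fall. Demonstration $(k,i)$ can thus fail only in coordinate $i$, and only during $(\tau_k/2,\tau_{k+1}/2)$. These intervals are disjoint, so the defect is at most one.

A solution in the funnel $\Lambda\rho$ has $|z_k(\tau_k)|\le k\Lambda$. If it starts at $z=He_k$ with input bounded by $\Lambda$, then $z_k(\tau_k)\ge H-\Lambda$. This again contradicts the choice of $H$.

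Both contradictions use only checkpoints at the nodes $t_\omega$, which include the times $\tau_k$. Any grid containing these nodes therefore suffices. ∎

**Corollary 2.** Fix $n\ge2$, $\gamma\in(0,1]$ and a funnel class. Consider all instances that satisfy Assumption 1, have coverage at least $\gamma$, and whose demonstrations share an initial state $x_0$. A uniform bound on $\kappa(x_0,\rho)$ exists if and only if
$$\gamma>1-2^{1-n}\quad\text{(arbitrary funnels)},\qquad \gamma>1-\frac1n\quad\text{(nonincreasing funnels)}.$$

*Proof.* If $\gamma>1-1/K_n$, then $b=\lfloor(1-\gamma)N\rfloor$ satisfies $K_nb<N=D(x_0)$, and Theorem 2(i) applies. Otherwise, keep only the $K_nb$ demonstrations of Theorem 4 that share an initial state. The coverage is at least $1-1/K_n\ge\gamma$. Since $\sigma=1$, $\phi=0$ and $\Lambda$ is arbitrary, no uniform bound exists. ∎

**Remark 5.** With a common initial state, $95\%$ coverage gives a uniform bound exactly for $n\le5$. For nonincreasing funnels, it does so exactly for $n\le19$. The obstruction applies to every narrower funnel as well, including a smooth fit to the quantile envelope. It requires an ill-conditioned input matrix, as Theorem 1 shows.

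**Remark 6.** Full actuation cannot simply be dropped. Take $\dot x_1=x_2$, $\dot x_2=u$, with $T=2N$ and $\mathcal T=[0,T]$. Let all demonstrations start at $(1,0)$. The $j$-th moves to the origin by a bang-bang input during $[2j-2,2j]$ and rests otherwise. Let $\rho_2\equiv1/(8N)$, and let $\rho_1$ decrease from $1$ to $1/4$ during $[T-2,T]$. This nonincreasing funnel has coverage at least $1-1/N$. However, its velocity bound forces $x_1(T)\ge3/4$, so no input can keep the state inside it.

## VI. Conclusion

We determined when pointwise coverage of admissible demonstrations certifies that a box funnel can be followed by a fully actuated plant, with an input bound independent of the horizon and of the conditioning of the input matrix. The tolerable fraction of outliers is exponentially small in the dimension for arbitrary funnels, and inversely proportional to it for nonincreasing ones. The same contrast governs the exact number of demonstrated initial states that can be lost. Imposing monotonicity during funnel synthesis therefore lowers the required coverage exponentially. The optimal authority constants, the optimal widening factor in Theorem 2(ii), and closed-form feedback laws attaining these bounds remain open.
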